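# How Often Must a Learner Return to the Positive Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner from positive statistical queries has two oracles, one for the positive examples and one for the whole population. We ask how many times it must go back to the first, when it may be fully adaptive during each visit. One visit is enough for $k$-DNF. We show that it is not enough for decision lists, even if the underlying distribution is revealed exactly afterwards. More generally, for every $r$ there is a class which is learnable in polynomial time with $r+1$ visits, but which with $r$ visits requires exponentially many queries or exponentially small tolerance. On the other hand, every learner of tolerance $\tau$ can be converted into one that makes $O(\tau^{-2}\log(1/\epsilon))$ visits, whatever its number of queries. All the results are distribution-free.

## 1 Introduction

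In the model of Denis ([Den98]), a target $f$ is learned under an unknown distribution $\mu$ from frequencies measured on two populations: the positive examples and the unlabeled examples. The model is motivated by a property of $k$-DNF: the frequencies of the monomials among positive examples determine the target, once $\mu$ is known. This suggests that the positive population could be studied once and for all, and the learning completed when information about $\mu$ arrives. Denis's algorithm for estimating the weight of a decision list can be run in this order. His algorithm for learning a decision list, however, goes back and forth between the two populations.

We ask whether this is necessary. Call *visit* a sequence of consecutive positive queries, of any length and with any amount of adaptivity. How many visits does a learner need? To our knowledge, this question has not been studied. It does not arise with example oracles ([MB25]), since examples can be drawn in advance.

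In section 3, we characterize the classes that share the above property of $k$-DNF. We then show that decision lists cannot be learned with one visit at polynomial cost. In section 4, we bound the number of visits in terms of the tolerance and the accuracy alone. Section 5 contains the main result: for every $r$, up to a power of the number of variables, $r+1$ visits are exponentially stronger than $r$. In particular, the bound of section 4 is optimal up to the exponent of the tolerance.

The closest earlier work concerns non-adaptive queries. The masked parities of [KLNRS11] can be learned with two rounds of statistical queries but not with one, under the uniform distribution. Daniely and Feldman ([DF19]) prove a distribution-free lower bound $2^{\Omega(n^{1/3})}$ for decision lists, when all label-dependent queries are fixed in advance. Our bound for decision lists is smaller and requires a small error, but it allows each positive query to depend on all previous answers.

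A lower bound on rounds of adaptivity does not by itself give one on visits, because a chain of secrets that one oracle can follow alone costs at most one visit. We need a chain in which each link is invisible to the oracle that disclosed the previous one. This must hold although the unlabeled population contains the positive one, and the class must remain learnable under every distribution. We encode each secret in a set covering almost all the domain. Such a set is easy to conceal, and we choose it so that every sufficiently spread distribution on it discloses the secret.

## 2 Preliminaries

Let $X_n=\{0,1\}^n$. A concept is identified with its set of positive examples. If $\mu(f)>0$, which we always assume of the target, $\mu_f$ denotes $\mu$ conditioned on $f$. The error of a hypothesis $h$ is $\mu(f\Delta h)$. Logarithms are in base 2.

A *query* ([Kea98]) is a set $E$ together with a tolerance $\tau\in(0,1]$. The *positive oracle* returns $\mu_f(E)$ within $\tau$, and the *unlabeled oracle* returns $\mu(E)$ within $\tau$. Any such answer is *valid*. These are the oracles $STAT(f,\mu_f)$ and $STAT(1,\mu)$ of [Den98].

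**Definition 1.** *A **visit** is a maximal sequence of consecutive queries to the positive oracle.*

Unlabeled queries may be asked before, between and after the visits. Our algorithms are deterministic and succeed for all valid answers. Unlike [Den98], we let them output any circuit. Our lower bounds hold for the following stronger learners.

**Definition 2.** *An **$(r,q,\tau)$-learner** is a randomized procedure, with unlimited computing time, which makes at most $r$ visits and at most $q$ queries, all of tolerance at least $\tau$. As soon as it declares that it will ask no more positive queries, it is given $\mu$ exactly. It **learns $\mathcal C$ to error $\epsilon$** if, for every $f\in\mathcal C$, every $\mu$ and all valid oracles, it outputs with probability at least $2/3$ a set of error at most $\epsilon$.*

Both lower bounds follow the same scheme. A random parameter $\theta$ determines a distribution $\mu_\theta$ and two concepts $f_{\theta,0},f_{\theta,1}\in\mathcal C$. We specify a *default answer* to each query, which depends only on $\theta$ and on the queries asked so far. In the *default run*, the learner receives these answers, and receives $\mu_\theta$ when it is entitled to it.

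**Lemma 1.** *Suppose that, with probability at least $3/4$ over $\theta$ and the learner's coins, $\mu_\theta(f_{\theta,0}\Delta f_{\theta,1})>2\epsilon$ and all the answers of the default run are valid for both targets. Then the learner does not learn $\mathcal C$ to error $\epsilon$.*

*Proof.* Fix $\theta$ for which this event has probability at least $3/4$. Let the oracles give the default answer when it is valid, and the exact answer otherwise. On the event, the learner has the same output for both targets, and its error exceeds $\epsilon$ for at least one of them. So it fails on some target with probability at least $3/8>1/3$. □

## 3 Is one visit enough?

The simplest way to learn in one visit is to measure a fixed finite family $\mathcal E$ of sets. It is easy to say when this works. Let

$$\gamma=\min\ \max_{E\in\mathcal E}|P(E)-Q(E)|,$$

where the minimum is over all $f,g\in\mathcal C$, all distributions $P$ on $f$ and all distributions $Q$ on $g\setminus f$.

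**Proposition 1.** *For all $\mu$ and all $f,g\in\mathcal C$ of nonzero weight,*

$$\max_{E\in\mathcal E}|\mu_f(E)-\mu_g(E)|\ \ge\ \frac\gamma2\,\mu(f\Delta g).$$

*Conversely, the left-hand side can be arbitrarily close to $\gamma$ while $\mu(f\Delta g)$ is arbitrarily close to $1$.*

*Proof.* Assume $\mu(g)\ge\mu(f)$ and let $t=\mu_g(g\setminus f)$. Then $\mu(f\Delta g)\le2\mu(g\setminus f)\le 2t$. The measure $\mu_f-\mu_g$ is nonnegative on $f$ and equals $-\mu_g$ elsewhere. If $t>0$, it is therefore $t(P-Q)$ for some $P$ on $f$ and $Q$ on $g\setminus f$, and the inequality follows.

For the converse, take $f,g,P,Q$ attaining $\gamma$ and let $\mu=\eta P+(1-\eta)Q$. Then $\mu_f=P$ and $\mu(f\Delta g)\ge1-\eta$, and $\mu_g\to Q$ as $\eta\to0$. □

Thus $\gamma$ is a kind of margin, as in [DF19]. If $\gamma>0$, a learner can measure $\mathcal E$ within $\epsilon\gamma/4$, wait for $\mu$, and output any concept that fits. For $k$-DNF and the family of $k$-monomials, we have $\gamma\ge(2n)^{-k}$, since some monomial of $f$ has $P$-weight at least $(2n)^{-k}$ and $Q$-weight $0$. This recovers proposition 1 of [Den98].

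For decision lists no family works, even one chosen adaptively after consulting the unlabeled oracle.

**Theorem 1.** *There is $c>0$ such that, for all large $n$, no $(1,q,\tau)$-learner with $q/\tau\le n^{c\log n/\log\log n}$ learns $1$-decision lists over $X_n$ to error $1/n$.*

The same then holds for $k$-decision lists. The proof uses two lemmas. Let

$$m=\lceil\log n\rceil^5,\quad t=\lfloor\tfrac13\log n\rfloor,\quad \ell=2t+m,\quad d=\lfloor t/\log\ell\rfloor,\quad\delta=n^{-d}.$$

Note that $d=\Theta(\log n/\log\log n)$. Write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. A distribution $D$ is *flat* if $|\mathbb E_D\chi_S|\le\delta$ whenever $1\le|S|\le d$.

For $y\in X_m$, let $g(y)=1$ if $y\neq0$ and the last $1$ of $y$ is in an odd position, and $g(y)=0$ otherwise. Both $g$ and $1-g$ are $1$-decision lists. We use Beigel's theorem ([Bei94], see also [KS06]): if an integer polynomial of degree $d$ is positive where $g=1$ and negative where $g=0$, then the absolute values of its coefficients sum to $2^{\Omega(m/d^2)}$.

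**Lemma 2.** *There is a distribution $\nu$ on $X_m$ such that $|\mathbb E_\nu[(2g-1)\chi_S]|\le\delta$ for all $|S|\le d$.*

*Proof.* Otherwise, the minimax theorem gives reals $c_S$ with $\sum|c_S|\le1$ such that $(2g-1)\sum_{|S|\le d}c_S\chi_S>\delta$ everywhere. There are at most $(m+1)^d$ terms. Multiply the coefficients by $(m+1)^d/\delta$ and round them to the nearest integers. This does not change the sign at any point. After expanding $\chi_S=\prod_{i\in S}(1-2y_i)$, the absolute values of the coefficients sum to at most $2(3m+3)^d/\delta=2^{O(\log^2n)}$. This contradicts Beigel's theorem, since $m/d^2\ge\log^3n$. □

We hide the relevant variables as in the pattern matrix method ([She11]). Fix $\ell$ disjoint groups of $R=\lfloor n/\ell\rfloor$ variables. To *plant* a distribution $D$ that has at most $\ell$ coordinates, place its $i$-th coordinate on a variable $\pi(i)$ chosen uniformly in its own group, and make all the other variables independent and uniform. Call the result $D_\pi$, and let $U$ be the uniform distribution.

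**Lemma 3.** *If $D$ is flat, then $\mathbb E_\pi|D_\pi(E)-U(E)|\le2n^{-d/3}$ for every set $E$.*

*Proof.* Let $\hat E(T)=\mathbb E_U[1_E\chi_T]$. Then

$$D_\pi(E)-U(E)=\sum_{S\ne\emptyset}(\mathbb E_D\chi_S)\,\hat E(\pi(S)).$$

The set $\pi(S)$ is uniform among $R^{|S|}$ sets, so Parseval's identity gives $\mathbb E_\pi|\hat E(\pi(S))|\le R^{-|S|/2}$. There are at most $\ell^s$ sets $S$ of size $s$, and $\ell/\sqrt R\le n^{-1/3}\le1/2$. Hence the sets of size at most $d$ contribute at most $\delta$, and the others at most $n^{-d/3}$. □

*Proof of theorem 1.* Extend the unit vectors of $\mathbb F_2^t$ to a list of $\ell$ vectors, any $d$ of which are linearly independent. This can be done greedily, since each step excludes at most $\ell^{d-1}<2^t$ vectors. Let $B$ be the matrix whose rows are the $t+m$ added vectors, and let $A$ consist of its first $m$ rows. For uniform $w\in\mathbb F_2^t$, any $d$ coordinates of $(w,Bw)$ are independent and uniform. The same is true of $(w,Aw)$, and it remains true after adding an independent random vector.

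For $w,z\in\mathbb F_2^t$, $y\in\mathbb F_2^m$ and $b\in\{0,1\}$, define the $1$-decision list

$$f_b(w,z,y)=\begin{cases}0&\text{if }w\ne0,\\1&\text{if }w=0,\ z\ne0,\\ g(y)\oplus b&\text{if }w=z=0.\end{cases}$$

Define two distributions by

$$\lambda(z,y)=\frac{1+[z=0]}{2^t+1}\,\nu(y+Az),\qquad \mu(w,z,y)=2^{-t}\lambda\big((z,y)+Bw\big).$$

They have the following properties.

- $\mu(f_0\Delta f_1)=2/(2^t(2^t+1))>2/n$.
- $\mu$ is flat, by the choice of $B$.
- Under $\mu_{f_b}$, we have $w=0$ and the law of $(z,y)$ is flat. Indeed, this law is proportional to
$$\nu(y+Az)+(-1)^b[z=0]\,(2g(y)-1)\,\nu(y),$$
whose total mass is at least $1$. For $1\le|S|\le d$, the first term is orthogonal to $\chi_S$ by the choice of $A$. The second contributes at most $\delta$ by lemma 2.

Now plant $\mu$, move $f_0$ and $f_1$ to the same variables, and take $\theta=\pi$. The default answer is:

- $U(E)$ for an unlabeled query before the visit;
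- $U(E\mid w=0)$ for a positive query;
- the exact value for an unlabeled query once the visit is over or $\mu$ is known.

Fix the coins. In the default run, the queries of the first kind do not depend on $\pi$, so lemma 3 applies to them. The positive queries depend only on the positions of $w$. Conditionally on these positions, lemma 3 applies in the subcube $w=0$, for each $b$. By Markov's inequality, some answer is invalid for some $b$ with probability at most $6qn^{-d/3}/\tau$. This is below $1/4$ if $c$ is small enough, and lemma 1 concludes. □

## 4 Learning with few visits

We now show that a large number of queries is never, by itself, a reason to make many visits.

**Theorem 2.** *Suppose that a deterministic algorithm $\mathcal A$ learns $\mathcal C$ to error $1/4$ with $q$ positive and unlabeled queries of tolerance at least $\tau$. Then, for $\epsilon\le1/2$, the class $\mathcal C$ can be learned to error $\epsilon$ with $O(\tau^{-2}\log(1/\epsilon))$ visits. The time, the number of queries and the inverse tolerance are polynomial in $q$, $1/\tau$, $1/\epsilon$ and the running time of $\mathcal A$.*

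We may assume that $1/\tau$ is an integer at least $2$. The next lemma adapts a classical simulation argument (see [BF02]).

**Lemma 4.** *Let $P$ be a distribution on $f\in\mathcal C$. Run $\mathcal A$, answering each query $E$ of either kind by $P(E)$ within $\tau/2$. Let $\Phi$ consist of the queries, the output, and their complements. Then, for every distribution $Q$ on the complement of $f$, some $E\in\Phi$ satisfies $P(E)-Q(E)\ge\tau$.*

*Proof.* The answers are valid for $\mu=P$, so the run respects the bounds of $\mathcal A$. If the conclusion fails, they are also valid for $\mu=(P+Q)/2$. The output $h$ then has error at most $1/4$ under this distribution. This means that $P(h)-Q(h)\ge1/2\ge\tau$, a contradiction. □

*Proof of theorem 2.* We use the martingale boosting of Long and Servedio ([LS05]). Let

$$T=\lceil32\tau^{-2}\ln(2/\epsilon)\rceil,\qquad\eta=\frac{\epsilon\tau}{204T^2},\qquad\zeta=\frac{\epsilon\tau}{24}.$$

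Initially, all points are undecided and have score $0$. At each of $T$ steps, the undecided points are divided into cells according to their score, and each cell $V$ is treated as follows.

1. Estimate $\mu_f(V)$ within $\eta$. If the estimate is at most $2\eta$, reject $V$. Otherwise, apply lemma 4 to $P=\mu_f(\cdot\mid V)$, and estimate $P(E)$ within $\zeta/2$ for all $E\in\Phi$.
2. Estimate $\mu(V)$ within $\eta$. If the estimate is at most $2\eta$, reject $V$. Otherwise, estimate each $\mu(E\mid V)$ within $\zeta/2$.
3. Let $E$ maximize the resulting estimate of $P(E)-\mu(E\mid V)$, and let $e$ be the maximum. If $e<5\zeta$, accept $V$. Otherwise, choose a multiple $c$ of $\tau/8$ within $\tau/8$ of $P(E)-\tau/4$, and add $1_E(x)-c$ to the score of each $x\in V$.

At the end, an undecided point is accepted if and only if its score is positive.

Part 1 is carried out for all cells before part 2, so each step costs one visit. Queries of tolerance $\eta\zeta/8$ give the conditional probabilities with the required accuracy.

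Consider a cell that reaches part 3. Let $\omega=\mu(V\setminus f)/\mu(V)$. If $\omega=0$, the cell is accepted without error. Otherwise, let $Q=\mu(\cdot\mid V\setminus f)$. For every set $E'$,

$$P(E')-\mu(E'\mid V)=\omega\,(P(E')-Q(E')).$$

If $V$ is accepted, lemma 4 gives $\omega\tau\le6\zeta$, that is, $\omega\le\epsilon/4$. Accepted cells are disjoint, so together they contribute at most $\epsilon/4$ to the error.

If $V$ is not accepted, then $P(E)-Q(E)\ge\tau(e-\zeta)/(e+\zeta)\ge\tau/2$. Hence $c\in[0,1]$, and the increment $\xi=1_E-c$ satisfies $\mathbb E_P\xi\ge\tau/8$ and $\mathbb E_Q\xi\le-\tau/8$.

Scores are thus multiples of $\tau/8$ in $[-T,T]$, and there are at most $17T^2/\tau$ cells in all. This gives the bounds on resources. Each rejected cell contributes at most $3\eta$ to the error, for a total of at most $\epsilon/4$.

Finally, Hoeffding's lemma gives $\mathbb E_P\exp(-\tau\xi/2)\le\exp(-\tau^2/32)$ in every cell whose scores are updated. So the quantity

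$$\sum_{x\text{ undecided}}\mu_f(x)\exp(-\tau\,\mathrm{score}(x)/2)$$

is multiplied by at most $\exp(-\tau^2/32)$ at each step. At the end, the undecided points of score at most $0$ have $\mu_f$-weight at most $\epsilon/2$. The symmetric bound holds under $\mu$ conditioned on the negative examples. The final decisions therefore contribute at most $\epsilon/2$ to the error. □

## 5 Learning with one more visit

**Theorem 3.** *For all large $n$ and all $1\le r\le n$, there is a class $\mathcal C_{n,r}$ over $n^{O(1)}$ variables, whose concepts have polynomial size and can be evaluated in polynomial time, such that:*

1. *a single algorithm, given $n$, $r$ and $\epsilon$, learns $\mathcal C_{n,r}$ to error $\epsilon$ under every distribution with $r+1$ visits, with time and inverse tolerance polynomial in $n$ and $1/\epsilon$;*
2. *no $(r,2^{n/8},2^{-n/8})$-learner learns $\mathcal C_{n,r}$ to error $0.47$.*

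Taking $r=n$, we obtain a class learnable with tolerance $\tau=n^{-O(1)}$ that needs $\tau^{-\Omega(1)}$ visits. So the polynomial dependence on $\tau$ in theorem 2 cannot be avoided.

We first define the class. Let $L=2r$ and $s=nL+2$. Let $1/p$ be the least power of two that is at least $50nsL$, and let $z$ be the least power of two that is at least $(n+1)/p$. Put

$$I=\mathbb Z_n\times[s]\times[2z],\qquad M=|I|,\qquad K=zM+3.$$

The numbers $L,s,1/p,z,M,K$ are polynomial in $n$. Consider the following random objects, indexed by binary strings.

- For $|u|\in\{0,n,\dots,n(L-1)\}$ and $i\in I$, a set $E_{u,i}\subseteq X_n$ that contains each point with probability $p$.
- For $|u|=nL$, a function $G_u:X_n\to\{0,1\}$ with uniform values.
- For $1\le|v|\le nL$, a set $T(v)=\{(|v|\bmod n,\,a,\,t_a(v)):a\in[s]\}\subseteq I$, where each $t_a(v)$ is uniform in $[2z]$.

The variables $[x\in E_{u,i}]$ and $G_u(x)$ are read from the values, at distinct points, of a random polynomial of degree less than $zK$ over a binary field of size $2^{O(nL)}$. The variables $t_a(v)$ are read from a second, independent polynomial of the same kind. Each of the two families is thus $zK$-wise independent. The pair of polynomials is the *seed* $\sigma$. It has polynomial length.

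A *key* is a string $\theta$ of length $nL$, and $\theta_j$ denotes its prefix of length $nj$. For $1\le j\le L$, let $S_j(\theta)$ be the union of the sets $T(v)$ over the prefixes $v$ of $\theta$ with $n(j-1)<|v|\le nj$. It has exactly $ns$ elements. Let

$$D_j(\theta)=\bigcup_{i\in S_j(\theta)}E_{\theta_{j-1},\,i}.$$

This set depends only on $\theta_j$. The *level* $\lambda_\theta(x)$ is the least $j$ such that $x\in D_j(\theta)$, or $\infty$ if there is none. For $b\in\{0,1\}$, define

$$f_{\theta,b}(x)=\begin{cases}0&\text{if }\lambda_\theta(x)\text{ is odd},\\1&\text{if }\lambda_\theta(x)\text{ is even},\\G_\theta(x)\oplus b&\text{if }\lambda_\theta(x)=\infty.\end{cases}$$

So the positive examples avoid $D_1$, the negative examples outside $D_1$ avoid $D_2$, and so on. As in pointer chasing ([NW93]), each part of the key is needed to look for the next one.

We next define the hard distributions. Let $\rho=(1-p)^{ns}$, so that $\rho^L\ge0.98$. Put $a_\infty=A_{L+1}=1$ and $B_{L+1}=1/2$. For $j=L,\dots,1$, put

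$$\begin{aligned}&a_j=A_j=A_{j+1},&&B_j=\rho B_{j+1}&&\text{if $j$ is odd},\\&a_j=B_j=B_{j+1},&&A_j=(1-\rho)a_j+\rho A_{j+1}&&\text{if $j$ is even}.\end{aligned}$$

All these numbers lie in $(0,1]$. Let $\varphi_\theta(x)=a_{\lambda_\theta(x)}$, and let $\mu_\theta$ be the distribution proportional to $\varphi_\theta$. By downward induction, for fixed $x,\theta,b$ and a random seed, $A_j$ and $B_j$ are the expectations of $\varphi_\theta(x)$ and of $\varphi_\theta(x)f_{\theta,b}(x)$ given $\lambda_\theta(x)\ge j$. The weights are chosen so that an odd level blends with the deeper levels in the unlabeled population, and an even level blends with them in the positive population.

For given $j\le L$ and $b$, which we omit from the notation, define

$$\psi_\theta=\begin{cases}\varphi_\theta&\text{if $j$ is odd},\\ \varphi_\theta f_{\theta,b}&\text{if $j$ is even},\end{cases}\qquad\bar\psi_\theta(x)=\begin{cases}\psi_\theta(x)&\text{if }\lambda_\theta(x)<j,\\a_j&\text{otherwise.}\end{cases}$$

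The function $\bar\psi_\theta$ depends only on $\theta_{j-1}$, and not on $b$. Let $W_\theta=\psi_\theta-\bar\psi_\theta$ and

$$\kappa_{j,b}=\mathbb E_{\theta,\theta'}\langle W_\theta,W_{\theta'}\rangle^2.$$

Here $\langle F,F'\rangle=2^{-n}\sum_xF(x)F'(x)$, and the pair $(\theta,\theta')$ is uniform subject to $\theta_{j-1}=\theta'_{j-1}$.

Call $\theta$ *balanced* if, for both $c\in\{0,1\}$, at least $0.48\cdot2^n$ points have level $\infty$ and satisfy $G_\theta(x)=c$.

**Lemma 5.** *At least half of the seeds have the following properties.*

1. *For any $z$ distinct pairs $(u,i)$, fewer than $K$ points lie outside all the sets $E_{u,i}$.*
2. *For any $Z\subseteq I$ with $|Z|\le z$, fewer than $K$ strings $v$ satisfy $T(v)\subseteq Z$.*
3. *$\kappa_{j,b}\le32L\,2^{-n}$ for all $j$ and $b$.*
4. *The fraction of unbalanced keys is at most $40000\cdot2^{-n}$.*

*Proof.* We show that each property fails with probability at most $1/8$.

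1. There are at most $2^{nL}M\le2^M$ pairs, and $(1-p)^z\le2^{-n-1}$. A union bound over $z$ pairs and $K$ points gives $2^{zM}2^{nK}(1-p)^{zK}\le2^{zM-K}=1/8$.

2. Each element of $T(v)$ falls in $Z$ with probability at most $1/2$, and $sK\le zK$. A union bound over $Z$ and $K$ strings gives $2^M2^{(nL+1)K}2^{-sK}=2^{M-K}\le1/8$.

3. Fix the sets $T(v)$. On level $j$ we have $\psi_\theta=a_j$, so we can write
$$W_\theta(x)=[\lambda_\theta(x)>j]\,Y_\theta(x).$$
Here $Y_\theta(x)+a_j$ is the value that $\psi_\theta(x)$ would have if $D_1,\dots,D_j$ were empty. Thus $|Y_\theta(x)|\le1$, and $Y_\theta(x)$ has mean zero by the choice of $a_j$. It depends only on variables at the point $x$ indexed by $\theta_j,\dots,\theta_L$, while the indicator uses only strings shorter than $\theta_j$.

   Suppose $\theta_j\ne\theta'_j$ and $x\ne x'$. The product $W_\theta(x)W_{\theta'}(x)W_\theta(x')W_{\theta'}(x')$ involves at most $4(nsL+1)\le zK$ variables, which are therefore independent. Those of $Y_\theta(x)$ occur in no other factor, so the product has mean zero. Hence $\mathbb E_\sigma\langle W_\theta,W_{\theta'}\rangle^2\le2^{-n}$.

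   Since $\theta_j=\theta'_j$ has probability $2^{-n}$, we get $\mathbb E_\sigma\sum_{j,b}\kappa_{j,b}\le4L\,2^{-n}$. Apply Markov's inequality.

4. Fix $\theta$ and the sets $T(v)$. Each of the two proportions has mean $\rho^L/2\ge0.49$ and variance at most $2^{-n}/4$. By Chebyshev's inequality, $\theta$ is unbalanced with probability at most $5000\cdot2^{-n}$. Apply Markov's inequality. □

Call such a seed *good*. The points of the domain of $\mathcal C_{n,r}$ are the pairs $(\sigma',x)$. For each good seed $\sigma$, each key $\theta$ and each bit $b$, the class contains the concept $\{\sigma\}\times f_{\theta,b}$, represented by $(\sigma,\theta,b)$. The seed is included only to make the algorithm uniform: its bits can be read with positive queries of tolerance $1/3$. Once it is fixed, we identify $X_n$ with $\{\sigma\}\times X_n$.

We now give the learning algorithm. It eliminates pure sets as in [Riv87], and tries all values of the weight $\mu(f)$ on a grid as in [DGL05].

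It also uses the usual prefix search for heavy points. Given an oracle for a distribution $D$, extend prefixes one bit at a time, and keep those whose weight, estimated within $\alpha/4$, is at least $3\alpha/4$. The resulting set $\mathrm{Heavy}(D,\alpha)$ contains every point of $X_n$ of weight at least $\alpha$, and only points of weight at least $\alpha/2$. At most $2/\alpha$ prefixes of each length are kept.

**Learning with $r+1$ visits**

**Input:** $\epsilon,n,r$

**Begin**

- Let $\beta=\epsilon/(10rK)$ and $\alpha=\beta^2/10$.
- Read $\sigma$, reject all points that carry another seed, and compute $H=\mathrm{Heavy}(\mu_f,\alpha)$.
- **For** each multiple $\hat w$ of $\beta/3$ in $[0,1]$, run a copy of the following.
  - $V\leftarrow X_n\setminus H$ and $\Lambda\leftarrow\{\text{empty string}\}$.
  - **For** $j=1,\dots,L$:
    - Examine all the pairs $(u,i)\in\Lambda\times I$.
      - If $j$ is odd, estimate $\mu_f(V\cap E_{u,i})$ within $\alpha$. The pair is *light* if the estimate is at most $\alpha$.
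      - If $j$ is even, get estimates $e^+$ of $\mu_f(V\cap E_{u,i})$ and $e$ of $\mu(V\cap E_{u,i})$ within $\beta/3$. The pair is *light* if $e-\hat we^+\le\beta$.
    - **If** at least $z$ pairs are light, stop this copy, first rejecting $V$ if $j$ is odd.
    - Let $F$ be the union of the sets $V\cap E_{u,i}$ over the light pairs. Reject $F$ if $j$ is odd. In both cases, $V\leftarrow V\setminus F$.
    - Let $Z$ be the set of indices $i$ that occur in light pairs.
    - Repeat $n$ times: replace $\Lambda$ by the set of one-bit extensions $v$ of its members such that $T(v)\subseteq Z$.
  - **For** $u\in\Lambda$ and $c\in\{0,1\}$, estimate $\mu_f(V\cap\{G_u=c\})$ within $\alpha$, and reject this set if the estimate is at most $\alpha$.
- Compute $H'=\mathrm{Heavy}(\mu,\beta)$ and reject $H'\setminus H$.

**End**

**Output:** the set of points that were never rejected.

The copies run in parallel. At each even step, all the positive queries are asked before the unlabeled ones.

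**Lemma 6.** *The algorithm makes at most $r+1$ visits, runs in polynomial time, and has error at most $\epsilon$.*

*Proof.* For $t\le r$, step $2t-1$ and the positive queries of step $2t$ form the $t$-th visit. The initial queries belong to the first visit, and the tests of the functions $G_u$ form visit $r+1$. By point 2 of lemma 5, we always have $|\Lambda|<K$. So the running time and the circuits describing the queries are polynomial.

We first bound the weight of the rejected positive examples. In any copy, a light pair at an odd step has $\mu_f(V\cap E_{u,i})\le2\alpha$, and every point of $V$ has $\mu_f$-weight less than $\alpha$. Therefore:

- each rejected set $F$ has $\mu_f$-weight at most $2z\alpha$;
- if the copy stops at an odd step, point 1 of lemma 5 gives $\mu_f(V)\le2z\alpha+K\alpha$;
- the final tests reject $\mu_f$-weight at most $4K\alpha$.

One copy thus rejects at most $6rK\alpha$. There are at most $4/\beta$ copies, and $\mu_f(H'\setminus H)\le2\alpha/\beta$. The total is at most $26rK\alpha/\beta\le\epsilon/2$. The same bound holds for the $\mu$-weight of the rejected positive examples.

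We now bound the weight of the accepted negative examples. Let

$$\mu^-(E)=\mu(E\setminus f)=\mu(E)-\mu(f)\mu_f(E),$$

and consider a copy with $|\hat w-\mu(f)|\le\beta/3$. In this copy, $e-\hat we^+$ is within $\beta$ of $\mu^-(V\cap E_{u,i})$.

We claim that at the start of step $j$, the list $\Lambda$ contains $\theta_{j-1}$ and all the points of $V$ have level at least $j$. This is clear for $j=1$. Suppose that it holds for $j$, and let $i\in S_j(\theta)$. All the points of $V\cap E_{\theta_{j-1},i}$ have level $j$. They are negative if $j$ is odd and positive if $j$ is even, so the pair $(\theta_{j-1},i)$ is light. Unless the copy stops, $D_j(\theta)$ is removed from $V$ and $S_j(\theta)\subseteq Z$. Hence $\theta_j$ enters $\Lambda$, which proves the claim.

If the copy reaches the final tests, the negative points of $V$ are exactly those of $V\cap\{G_\theta=b\}$. This set has $\mu_f$-weight $0$ and is rejected. Since $H\subseteq f$, an accepted negative point must be of one of two kinds.

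- It was removed from $V$ at an even step. These points weigh at most $2rz\beta$ in all.
- It was in $V\setminus H'$ when the copy stopped at an even step. By point 1 of lemma 5, these points weigh at most $2z\beta+K\beta$.

The total is at most $5rK\beta=\epsilon/2$. □

It remains to prove the lower bound. We use a second moment argument in the style of [BFJ+94].

**Lemma 7.** *Fix a good seed, $j$ and $b$. Let $\theta$ be uniform, and let $E\subseteq X_n$ depend only on $\theta_{j-1}$. Then*

$$\Pr\big[\,|\langle1_E,W_\theta\rangle|>\tau/8\,\big]\le64\sqrt{32L}\;2^{-n/2}\tau^{-2}.$$

*Proof.* Conditionally on $\theta_{j-1}$, the Cauchy–Schwarz inequality on $X_n\times X_n$ gives

$$\mathbb E_\theta\langle1_E,W_\theta\rangle^2=\big\langle1_E\otimes1_E,\ \mathbb E_\theta\,W_\theta\otimes W_\theta\big\rangle\le\big(\mathbb E_{\theta,\theta'}\langle W_\theta,W_{\theta'}\rangle^2\big)^{1/2}.$$

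By concavity, the average of the right-hand side over $\theta_{j-1}$ is at most $\sqrt{\kappa_{j,b}}$. Point 3 of lemma 5 and Markov's inequality give the result. □

*Proof of theorem 3.* Point 1 is lemma 6. For point 2, fix a good seed and an $(r,q,\tau)$-learner with $q=1/\tau=2^{n/8}$. Take $\theta$ uniform, with the distribution $\mu_\theta$ and the targets $f_{\theta,0}$ and $f_{\theta,1}$.

Unlabeled queries asked after the $r$-th visit, or after $\mu_\theta$ has been revealed, are answered exactly. Every other query has a *stage* $j\le L$. A positive query in the $t$-th visit has stage $2t$, and an unlabeled query asked after exactly $t$ visits has stage $2t+1$. The default answer to a query $E$ of stage $j$ is

$$\langle1_E,\bar\psi_\theta\rangle\,/\,\langle1,\bar\psi_\theta\rangle,$$

or $0$ if the denominator vanishes. It does not depend on $b$. The exact answer is $\langle1_E,\psi_\theta\rangle/\langle1,\psi_\theta\rangle$.

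Fix the coins. Stages never decrease during a run, and default answers of stage $j$ depend only on $\theta_{j-1}$. Hence, in the default run, the list of queries of stage $j$ depends only on $\theta_{j-1}$. Apply lemma 7 for every $j$ and $b$, to each of these queries and to $E=X_n$. Except with probability

$$2L(q+1)\cdot64\sqrt{32L}\;2^{-n/2}\tau^{-2}+40000\cdot2^{-n}=o(1),$$

all these inner products are at most $\tau/8$ in absolute value, and $\theta$ is balanced.

Suppose that this is the case. Then $\langle1,\psi_\theta\rangle\ge0.48$. The numerators of the exact and default answers differ by at most $\tau/8$, and so do their denominators. Since the default answer lies in $[0,1]$, the two answers differ by at most $(\tau/4)/0.48<\tau$. All the default answers are therefore valid for both targets.

Moreover, the targets disagree on all the points of level $\infty$, where $\varphi_\theta$ takes its maximal value $1$. So $\mu_\theta(f_{\theta,0}\Delta f_{\theta,1})\ge0.96>2\cdot0.47$, and lemma 1 applies. □

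## 6 Conclusion

For $k$-DNF, the positive data can be summarized before anything is known about the underlying distribution. This does not extend to the whole model: it already fails for decision lists, and no fixed number of returns to the positive data is enough in general. At constant accuracy, the number of visits needed in the worst case is $\tau^{-\Theta(1)}$, where $\tau$ is the tolerance with which the class can be learned.

We do not know the exact exponent. Nor do we know how many visits decision lists require. The classes of theorem 3 are decision lists over exponentially many features, and the proof does not carry over to lists over a fixed polynomial set of features.
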